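# A Short Proof of the Crossover Bound for Breadth-First Search and Constant-Depth Restarting Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first search (BrFS) and restarting random walks (RRW) are two standard ways to search a region in which a heuristic gives no guidance. Platnick and Valenzano (2024) compared them on a directed tree with constant branching factor $b\ge2$, with all goals placed uniformly at one level $d\ge2$. Their main theorem states that unbiased walks of constant depth $t\ge\max\{d,3\}$ need no more goal tests in expectation than BrFS if there are at least $(t-1)(b-1)+1$ goals, or if the goals fill their level. We give a short, self-contained proof of this theorem, with strict inequality. The argument adds three one-line estimates whose leading terms cancel. It replaces the polynomial expansion in the original proof, and so also avoids an algebraic error in that expansion.

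## 1 Introduction

A greedy search that reaches a plateau or a local minimum must find an exit with little help from its heuristic. *Breadth-first search (BrFS)* does this systematically, but has to examine everything shallower than the nearest exit. *Restarting random walks (RRW)* go deep immediately, but may repeat work. We should therefore expect RRW to gain the advantage as exits become more plentiful.

Platnick and Valenzano (2024) made this precise for directed trees with constant branching factor and uniformly placed goals at a single level. They call the number of goals at which RRW catches up with BrFS the *crossover point*. For goal level at least 2 and walk depth at least 3, their Theorem 4.1 bounds it by a quantity that is linear in each of the branching factor and the walk depth. Their proof clears three denominators and then splits, expands and recombines the resulting polynomial. Platnick et al. (2026) later gave a short argument for more general trees, but on these trees it requires more goals.

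In this paper, we prove the original theorem with its original threshold. The idea is to multiply the threshold by the number of vertices strictly between the root and the goal level. This number is a geometric sum, so the product telescopes. Together with the work of BrFS at the goal level, it then cancels the leading term of the cost of RRW. We first derive the two expected runtimes, then give the comparison, and close by relating it to the earlier arguments.

## 2 Preliminaries

We use the model of Platnick and Valenzano (2024). A search task consists of a directed graph, an initial vertex called the *root*, and a set of goal vertices. The *level* of a vertex is its distance from the root. All goals lie at the *goal level* $d\ge1$. We write

- $N$ for the number of vertices at level $d$,
- $K$ for the number of vertices at levels $1,\dots,d-1$, and
- $g$ for the number of goals, where $1\le g\le N$.

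The goals are *uniformly distributed* if every set of $g$ vertices at level $d$ is equally likely to be the goal set. Runtime is the number of goal tests, up to and including the first successful one.

### Breadth-First Search (BrFS)

BrFS tests vertices in order of level and never tests a vertex twice. Ties within a level are broken without knowledge of where the goals are. We denote its runtime by $B$.

### Constant-Depth Restarting Random Walks (RRW)

RRW tests the root once and then runs independent random walks from it. Each step moves to a random successor and tests it. A walk that has taken $t$ steps without finding a goal is abandoned, where $t\ge d$ is a fixed integer. We assume that every vertex at a level less than $t$ has a successor. The walks are *unbiased* if successors are chosen uniformly. We denote the runtime of RRW by $R$.

In the notation of the original paper, $d=d^*$ and $t=ed^*$, where $e\ge1$ is the depth error. As $ed^*$ is an integer there too, its hypothesis $ed^*>2$ is the same as $t\ge3$.

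## 3 Expected Runtime Analysis

Both formulas in this section appear in Platnick and Valenzano (2024). We prove them so that nothing below relies on that paper. For BrFS, we use the classical symmetry argument for the position of the first ace in a shuffled deck (see Mosteller 1965).

**Theorem 3.1.** *If the goals are uniformly distributed, then*

$$\mathbb E[B]=1+K+\frac{N+1}{g+1}.$$

*Proof.* Fix the order in which BrFS would test level $d$ if it found no goal. The goals cut the non-goals in this list into $g+1$ possibly empty runs. Each sequence of $g+1$ run lengths with sum $N-g$ arises from exactly one goal set, so by symmetry every run has expected length $(N-g)/(g+1)$. BrFS tests the $1+K$ shallower vertices, the first run, and one goal. Adding these gives the formula. ∎

For RRW, we only need to count the failed walks.

**Theorem 3.2.** *If each walk finds a goal with probability $s>0$, then*

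$$\mathbb E[R]=1+\frac ts-(t-d).$$

*Proof.* The number of walks is geometric with mean $1/s$. The root costs one test, each failed walk costs $t$, and the successful walk costs $d$. Hence $\mathbb E[R]=1+t(1/s-1)+d$. ∎

## 4 Comparing the Algorithms on Trees

From now on, the graph is a directed tree with constant branching factor $b\ge2$. Thus $N=b^d$ and $K=b+\dots+b^{d-1}$, and so

$$(b-1)K=N-b. \tag{1}$$

Let $\Delta=\mathbb E[B]-\mathbb E[R]$.

**Corollary 4.1.** *On such a tree, with uniformly distributed goals and unbiased walks,*

$$g\Delta=gK+\frac{g}{g+1}(N+1)+g(t-d)-tN. \tag{2}$$

Indeed, an unbiased walk meets level $d$ at a uniformly random vertex. Hence $s=g/N$ for every goal set, and we subtract Theorem 3.2 from Theorem 3.1.

We can now prove the theorem of Platnick and Valenzano, by bounding the first three terms of (2) separately.

**Theorem 4.1.** *Consider a directed tree with constant branching factor $b\ge2$ and $g$ goals, all uniformly distributed at level $d\ge2$. Suppose RRW uses unbiased walks of depth $t\ge\max\{d,3\}$. Then $\mathbb E[B]>\mathbb E[R]$ in each of the following cases:*

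1. $g=b^d$;
2. $g\ge(t-1)(b-1)+1$.

*Proof.* In Case 1, equation (2) gives $\Delta=K-(d-1)$, which is positive as $K\ge2(d-1)$.

In Case 2, we have $g\ge2b-1\ge 3b/2$, because $t\ge3$ and $b\ge2$. Therefore

$$
\begin{aligned}
gK&\ge(t-1)(N-b)+K &&\text{by the hypothesis on } g \text{ and (1)},\\
\tfrac{g}{g+1}(N+1)&>N-\tfrac12b^{d-1} &&\text{since } \tfrac{g}{g+1}\ge1-\tfrac1{2b},\\
g(t-d)&\ge b(t-d)+\tfrac b2(t-d) &&\text{since } g\ge\tfrac{3b}2 \text{ and } t\ge d.
\end{aligned}
$$

When these are inserted into (2), the multiples of $N$ cancel, leaving

$$
\begin{aligned}
g\Delta&>K-(d-1)b-\tfrac12b^{d-1}+\tfrac b2(t-d)\\
&\ge\tfrac b2\,\bigl(b^{d-2}-2+t-d\bigr) &&\text{since } K\ge(d-2)b+b^{d-1},\\
&\ge\tfrac b2\,(t-3) &&\text{since } b^{d-2}\ge2^{d-2}\ge d-1.
\end{aligned}
$$

As $t\ge3$, we conclude that $\Delta>0$. ∎

The original paper also states, without proof, what happens for the parameters that the theorem leaves out. These cases can be read from (2). If $d=1$, then

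$$\Delta=(b-g)\left(\frac1{g+1}-\frac tg\right),$$

so BrFS is faster for $g<b$, and the algorithms tie at $g=b$. If $d=t=2$, then

$$g\Delta=b(g-b)-\frac{b^2-g}{g+1}.$$

This is negative for $g\le b$. For $g\ge b+1$ it is positive, since the first term is at least $b$ and the fraction is less than $b$. The crossover point is then $b+1$, one more than the threshold in Case 2, so the hypothesis $t\ge3$ cannot be dropped.

## 5 Discussion and Future Work

The proof shows where the threshold comes from. To leading order, RRW performs $N/g$ walks of $t$ tests each. BrFS spends about $N/g$ tests at the goal level, which matches one test per walk. Its roughly $N/(b-1)$ shallower tests must match the other $t-1$ tests per walk, and they do so once $g$ is about $(t-1)(b-1)$. The last lines of the proof verify that one further goal covers all lower-order terms.

We now turn to earlier work. The model, the runtime formulas and the non-strict form of Theorem 4.1 are due to Platnick and Valenzano (2024). Their proof of Case 2 multiplies $\Delta$ by $(b-1)g(g+1)$ and estimates a polynomial that is quadratic in $g$, using several auxiliary quantities. Ours multiplies only by $g$, and each term that depends on $g$ is then bounded by direct substitution. It needs no further case distinction and no separate check of small trees.

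The original expansion also has a gap. In the arXiv version, the step from line (10) to line (11) loses a term $-bg^2$. Line (12) then asserts that

$$(b-1)g(g+1)\Delta\ge b^d(b-1)-g.$$

For $b=2$ and $d=t=g=3$, we have $\mathbb E[B]=37/4$ and $\mathbb E[R]=9$, so the left side is $3$ and the right side is $5$. The proof above confirms that their theorem is nevertheless correct as stated.

Platnick et al. (2026) treat more general trees, and their Theorem 3.4 has a short proof. On the trees considered here it requires $g\ge t(b-1)N/(N-1)$, which is at least $b-1$ more goals than Case 2. That theorem and their Theorem 3.3 rest on the estimate $\mathbb E[R]\le1+t/s$, which is too weak to give Theorem 4.1. For example, $b=d=2$ and $t=g=3$ fall under Case 2, with $\mathbb E[B]=17/4$ and $\mathbb E[R]=4$, while the estimate gives only $\mathbb E[R]\le5$. They also mention a refinement in an appendix (Theorem B.6), which we have not examined, that accounts more accurately for the work of BrFS at the goal level. The example uses the exact value of $\mathbb E[B]$, so no improvement on the BrFS side alone can recover the full theorem. This is why we keep the term $t-d$ in (2).

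Finally, Theorems 3.1 and 3.2 do not require a tree. In the comparison, the tree supplies only the success probability $g/N$ and the sizes of the levels. It would be interesting to know whether equally short estimates give good thresholds on graphs with transpositions, where BrFS benefits from duplicate detection.
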